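# A Short Proof of Consistency and Asymptotic Normality for Berg's Estimator of the Diffusion Coefficient of a Branching Diffusion with Immigration

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-dimensional branching diffusion with immigration is observed, without particle labels, on a time grid of mesh $\Delta$. Berg constructed an estimator of the squared diffusion coefficient from such data and obtained consistency at rate $\Delta^{1/3}$ and a central limit theorem. We give a short proof of both results for the same estimator. We assume bounded Lipschitz coefficients, a diffusion coefficient bounded away from zero, a bounded branching rate, a constant immigration rate and almost sure return to the void configuration. No information about the invariant measure is needed, and the initial law is arbitrary.

## Introduction

Let finitely many particles move independently in $\mathbb R$, each following

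$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$

A particle at $y$ is replaced at rate $\kappa(y)$ by a random, possibly empty, group of offspring, and immigrants arrive at rate $c>0$. The configuration process $(\eta_t)_{t\ge0}$ is a *branching diffusion with immigration* (BDI). We see only the positions at the times $0,\Delta,2\Delta,\dots$ and want to estimate $\sigma^2(x)$.

Brandt [2] approached this problem by reconstructing part of the trajectories and applying the estimator of Florens-Zmirou [4]. Berg [1] combined such a reconstruction with Hoffmann's regression scheme [8]. His main results are consistency at rate $\Delta^{1/3}$ and a central limit theorem [1, Theorems 4.11 and 4.13]. Their proof uses Hammer's theory of invariant densities [6], a bound on the invariant mass of configurations with close neighbours, the stationary frequency of reconstruction errors, and an expansion of squared increments. Hammer, Höpfner and Berg [7] later studied reconstruction in $\mathbb R^d$ and, for $d=1$, the risk of a different kernel estimator. Their argument also rests on a continuous, locally positive invariant occupation density.

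Our proof replaces all of this by one observation. The estimator uses $O(\Delta^{-2/3})$ time steps of length $\Delta$, so their total duration tends to zero. If they are collected within a bounded time horizon, then with high probability none of them contains a branching or an immigration. Reconstruction errors therefore need not be estimated in size.

Section 1 fixes the model and its assumptions, which are those listed in the abstract. Section 2 proves two lemmas about a single diffusion, and Section 3 recalls the matching rule. In Section 4 we show that the periods with exactly one living particle already fill the regression scheme in bounded time. For an estimator built from $M\le2\Delta^{-2/3}$ increments and for $x\in[0,1]$, we deduce

$$\hat\sigma^2_\Delta(x)=\sigma^2(x)\cdot\frac{V_\Delta}{M}+\mathcal O_{\mathbf P}(\Delta^{1/3}),\qquad V_\Delta\sim\chi^2_M ,$$

see Theorem 4.5. Berg's two theorems follow at once, see Theorems 4.6 and 4.7.

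The individual tools are known. Regeneration at the void configuration is used in [1], [6] and [7]. Counting design points by local time goes back to [4] and [8], and freezing the coefficient over one step is standard, see [5]. Combining path regularity with the finiteness of the number of jumps is familiar from Mancini's threshold method [9]. The independence of increments chosen at stopping times is Doob's optional skipping principle [3]. Our contribution is the bounded horizon of Proposition 4.4 and the resulting exact comparison with a sample chosen without looking ahead. No result of [1], [6] or [7] is used in the proofs.

## 1 The Model and Its Assumptions

The state space is $\mathcal S:=\bigcup_{\ell\ge0}\mathbb R^\ell$, where $\mathbb R^0=\{\delta\}$ is the void configuration. We write $\ell(\mathbf x)$ for the number of particles in $\mathbf x\in\mathcal S$. Branchings and immigrations are called *events*, and their times are $\tau_1<\tau_2<\dots$, with $\tau_0:=0$.

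**Assumption 1.1 (Particle Motion)**
*The functions $b$ and $\sigma$ are Lipschitz continuous with constant $L$. They satisfy $|b|\le\overline b$ and $0<\underline\sigma\le\sigma\le\overline\sigma$.* ◊

**Assumption 1.2 (Branching and Immigration)**
*The branching rate is measurable with $0\le\kappa\le\overline\kappa$. The finite number of offspring and their positions are drawn from an arbitrary kernel depending on the parent's position. Single immigrants arrive at rate $c>0$ and are placed according to an arbitrary law $\nu$.* ◊

**Assumption 1.3 (Recurrence)**
*From every starting configuration, almost surely $\eta_{\tau_n}=\delta$ for some $n\ge1$.* ◊

These assumptions are in force throughout, and $\mathbf P$ refers to an arbitrary initial law. The process visits $\delta$ infinitely often, with independent exponential holding times of parameter $c$. Hence a bounded time interval almost surely contains only finitely many events.

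Our final results concern only the law of $\eta$, so we may choose its realisation. Take an initial configuration $\eta_0$, Brownian motions $W^1,W^2,\dots$ and a Poisson random measure on $(0,\infty)^2\times[0,1]$ with Lebesgue intensity, all independent. Let $(\mathcal F_t)$ be the usual filtration they generate.

- Between events, the $k$-th coordinate $\eta^k$ solves the diffusion equation driven by $W^k$.
- An atom $(t,z,u)$ triggers an event if $z\le c+\sum_k\kappa(\eta^k_{t-})$. The uniform mark $u$ then selects the new configuration with the prescribed probabilities.

The number of particles does not change before the next event. Therefore, for every $s\ge0$,

$$\mathbf P\big(\text{an event occurs in }(s,s+\Delta]\,\big|\,\mathcal F_s\big)\le\big(c+\overline\kappa\,\ell(\eta_s)\big)\,\Delta. \tag{1.1}$$

## 2 Two Properties of One-Dimensional Diffusions

In this section $X$ solves $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$. Apart from elementary stochastic calculus, we use four classical facts from [10].

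* **(F1)** Brownian motion is almost surely Hölder continuous of every order $\gamma<\frac12$ on bounded intervals (Chapter I).
* **(F2)** With $A_t:=\int_0^t\sigma^2(X_s)\,ds$, we have $\int_0^t\sigma(X_s)\,dW_s=B_{A_t}$ for a standard Brownian motion $B$ independent of $X_0$ (Dambis–Dubins–Schwarz, Chapter V).
* **(F3)** As $b/\sigma$ is bounded, the law of $X$ on a bounded time interval is equivalent to that of the solution with $b=0$ and the same initial law (Girsanov, Chapters VIII and IX).
* **(F4)** The occupation measure of $B$ on $[0,u]$ has a continuous density $\Lambda_u(\cdot)$, the local time, and $\Lambda_1(0)>0$ almost surely (Chapter VI).

**Lemma 2.1**
*Let $0<\gamma<\frac12$.*

*(a) For any initial law, $X$ is almost surely $\gamma$-Hölder continuous on bounded intervals.*

*(b) Let $X_0\sim\nu$. There are constants $t_0,a,H>0$ such that, with positive probability, both of the following hold:*

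$$|X_t-X_s|\le H|t-s|^\gamma\quad\text{for all }s,t\in[0,t_0], \tag{2.1}$$

$$\int_0^{t_0}\mathbb 1_I(X_t)\,dt\ge a|I|\quad\text{for all intervals }I\subseteq[0,1]. \tag{2.2}$$

**Proof**
Part (a) follows from (F1) and (F2), since $A_t$ and $\int_0^tb(X_s)\,ds$ are Lipschitz in $t$.

For (b), by (F3) we may take $b=0$, so that $X_t=X_0+B_{A_t}$. Choose $\rho$ with $\mathbf P(|X_0|\le\rho-1)>0$. By (F4) there is $\theta>0$ such that $\min_{|y|\le\theta}\Lambda_1(y)>0$ with positive probability. Put $u:=(\rho/\theta)^2$. By Brownian scaling, $\Lambda_*:=\min_{|y|\le\rho}\Lambda_u(y)$ is positive with positive probability. By independence, the event $\{|X_0|\le\rho-1,\ \Lambda_*>0\}$ has positive probability too.

Let $t_0:=u/\underline\sigma^2$, so that $A_{t_0}\ge u$. On that event, every interval $I\subseteq[0,1]$ satisfies

$$\int_0^{t_0}\mathbb 1_I(X_t)\,dt\ \ge\ \overline\sigma^{-2}\int_0^{A_{t_0}}\mathbb 1_I(X_0+B_v)\,dv\ \ge\ \overline\sigma^{-2}\Lambda_*\,|I| .$$

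Together with (a), this gives (2.1) and (2.2) with random $H<\infty$ and $a>0$. Taking a large deterministic $H$ and a small deterministic $a$ keeps the probability positive. □

**Lemma 2.2**
*Let $0<\Delta\le1$, $x\in\mathbb R$ and $|X_0-x|\le2\Delta^{1/3}$. Put $Y:=(X_\Delta-X_0)/\sqrt\Delta$ and $Z:=W_\Delta/\sqrt\Delta$. Then*

$$\mathbf E\,\big|Y^2-\sigma^2(x)Z^2\big|\le K\Delta^{1/3},$$

*where $K$ depends only on $\overline b$, $\overline\sigma$ and $L$.*

**Proof**
Write $\|\cdot\|$ for the $L^2$-norm. Itô's isometry gives $\|X_t-x\|\le(2+\overline b+\overline\sigma)\Delta^{1/3}$ for $t\le\Delta$, and also $\|Y+\sigma(x)Z\|\le\overline b+2\overline\sigma$. Applying it once more to

$$Y-\sigma(x)Z=\frac1{\sqrt\Delta}\int_0^\Delta b(X_t)\,dt+\frac1{\sqrt\Delta}\int_0^\Delta\big(\sigma(X_t)-\sigma(x)\big)\,dW_t$$

gives $\|Y-\sigma(x)Z\|\le\big(\overline b+L(2+\overline b+\overline\sigma)\big)\Delta^{1/3}$. The Cauchy–Schwarz inequality finishes the proof. □

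## 3 The Reconstruction Rule

Fix $0<\lambda<\frac12$. Let $D_r$ be the set of configurations in which no two particles are at distance less than $r$. A *grid time* is an element of $\{0,\Delta,2\Delta,\dots\}$.

**Definition 3.1 (Interpretable Pair, after [1, Definition 3.1])**
*For a grid time $s$, the pair $(\eta_s,\eta_{s+\Delta})$ is interpretable if $\eta_s\in D_{4\Delta^\lambda}$, $\eta_{s+\Delta}\in D_{2\Delta^\lambda}$, and each particle of $\eta_s$ has exactly one particle of $\eta_{s+\Delta}$ at distance at most $\Delta^\lambda$. The latter is called its match.* ◊

**Lemma 3.2**
*Suppose that $\eta_s\in D_{4\Delta^\lambda}$, that no event occurs in $(s,s+\Delta]$, and that $|\eta^k_{s+\Delta}-\eta^k_s|\le\Delta^\lambda$ for all $k$. Then $(\eta_s,\eta_{s+\Delta})$ is interpretable, and the match of $\eta^k_s$ is $\eta^k_{s+\Delta}$.*

**Proof**
For $k\ne k'$, the triangle inequality gives $|\eta^{k'}_{s+\Delta}-\eta^k_s|\ge3\Delta^\lambda$ and $|\eta^{k'}_{s+\Delta}-\eta^k_{s+\Delta}|\ge2\Delta^\lambda$. □

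## 4 Non-Parametric Estimation of the Diffusion Coefficient

### 4.1 Berg's Estimator

**Assumption 4.1 (Sample Size)**
*We have $0<\Delta\le1$ and $1\le M_\Delta\le2\Delta^{-2/3}$. We write $M:=\lfloor M_\Delta\rfloor$.* ◊

Divide $[0,1]$ into closed boxes of length $h:=1/\lfloor\Delta^{-1/3}\rfloor$, so that $\Delta^{1/3}\le h\le2\Delta^{1/3}$. For a box $C$, let $T_1^C<T_2^C<\dots$ be the grid times $s$ at which $\eta_s$ has a particle in $C$ and $(\eta_s,\eta_{s+\Delta})$ is interpretable. At time $T_j^C$ take the leftmost particle in $C$. Let $Y_j^C$ be the position of its match minus its own position, divided by $\sqrt\Delta$.

**Definition 4.2 (The Estimator, after [1, Definition 4.4])**
*For $x\in[0,1]$ and a box $C$ containing $x$, put*

$$\hat\sigma^2_\Delta(x):=\frac1M\sum_{j=1}^M\big(Y_j^C\big)^2 .$$

*The time needed to fill all boxes is $T_\Delta:=\max_C T^C_M+\Delta$.* ◊

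**Remark 4.3**
Two points of notation in [1] need a comment.

1. There $D_r$ is defined as the complement of the set of configurations with close neighbours, so it contains all one-particle configurations. The extra condition $\ell(\mathbf x)\ge2$ in the display [1, (1.40)] conflicts with this definition and with its use in the proof of [1, Theorem 3.4]. We follow the definition.
2. At a common endpoint of two boxes, only one box is to be used, as intended in [1, Remark 4.5]. Our proof covers either choice. ◊

### 4.2 Filling the Regression Scheme

From now on, fix $\gamma$ with $\max\{\lambda,\frac13\}<\gamma<\frac12$.

**Proposition 4.4**
*Under Assumptions 1.1–1.3 and 4.1, there are a constant $\Delta_0>0$ and an almost surely finite random time $T^*$ such that $T_\Delta\le T^*$ for all $\Delta\le\Delta_0$.*

**Proof**
Take $t_0,a,H$ from Lemma 2.1. After each return to $\delta$, let $\vartheta$ be the arrival time of the next immigrant. Call $[\vartheta,\vartheta+t_0]$ a *good period* if no event occurs in $(\vartheta,\vartheta+t_0]$ and the immigrant's path, with time counted from $\vartheta$, satisfies (2.1) and (2.2).

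By the strong Markov property at the returns to $\delta$, these trials are independent and have a common success probability. It is at least $e^{-(c+\overline\kappa)t_0}$ times the probability in Lemma 2.1(b), hence positive. So there are almost surely infinitely many good periods, and they are disjoint. Let $T^*$ be the end of good period number $\lceil12/a\rceil$. It does not depend on $\Delta$.

Choose $\Delta_0\le1$ such that all $\Delta\le\Delta_0$ satisfy

$$H\Delta^\gamma\le\min\big\{\Delta^\lambda,\tfrac13\Delta^{1/3}\big\}\qquad\text{and}\qquad12\Delta\le a\Delta^{1/3}.$$

Fix such a $\Delta$, a box $C$ and a good period. By (2.2), the single particle spends time at least $ah/3$ in the middle third of $C$. The grid steps $[s,s+\Delta]$ contained in the period cover it up to a set of length at most $2\Delta$. Thus at least

$$\frac{ah/3-2\Delta}{\Delta}\ \ge\ \frac a6\,\Delta^{-2/3}$$

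of these steps contain a visit to the middle third.

During such a step, by (2.1), any two positions of the particle differ by at most $\min\{\Delta^\lambda,h/3\}$. So the particle lies in $C$ at time $s$, and the pair is interpretable by Lemma 3.2. Summing over $\lceil12/a\rceil$ good periods, every box has received at least $2\Delta^{-2/3}\ge M$ increments by time $T^*$. □

In particular, the estimator is almost surely well defined for $\Delta\le\Delta_0$.

### 4.3 Consistency of the Estimator

The times $T_j^C$ depend on the configuration one step ahead, so the increments $Y_j^C$ are subject to selection. We show that, with high probability, the selection rejects nothing.

**Theorem 4.5**
*Let Assumptions 1.1–1.3 and 4.1 hold, and let $x\in[0,1]$. For $\Delta\le\Delta_0$ there are a set $\Omega_\Delta$ and a $\chi^2_M$-distributed random variable $V_\Delta$ such that $\mathbf P(\Omega_\Delta)\to1$ as $\Delta\to0$, and*

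$$\mathbf E\Big(\mathbb 1_{\Omega_\Delta}\cdot\big|\hat\sigma^2_\Delta(x)-\sigma^2(x)\,V_\Delta/M\big|\Big)\le K\Delta^{1/3}.$$

*Consequently,*

$$\hat\sigma^2_\Delta(x)=\sigma^2(x)\,V_\Delta/M+\mathcal O_{\mathbf P}(\Delta^{1/3}). \tag{4.1}$$

**Proof**

*1. A sample that does not look ahead.* Let $C$ be the box used for $x$. Let $S_1<S_2<\dots$ be the grid times $s$ at which $\eta_s$ belongs to $D_{4\Delta^\lambda}$ and has a particle in $C$. These are $(\mathcal F_t)$-stopping times. Every $T_j^C$ occurs among them, so Proposition 4.4 gives

$$S_j+\Delta\le T_j^C+\Delta\le T^*\qquad(j\le M). \tag{4.2}$$

For $j\le M$, let $k_j$ be the index of the leftmost particle of $\eta_{S_j}$ in $C$, and put

$$B^j_t:=W^{k_j}_{S_j+t}-W^{k_j}_{S_j},\qquad Z_j:=B^j_\Delta/\sqrt\Delta .$$

Splitting according to the countably many sets $\{S_j=s,\ k_j=k\}\in\mathcal F_s$ shows that $B^j$ is a Brownian motion independent of $\mathcal F_{S_j}$. The variables $Z_1,\dots,Z_{j-1}$ are $\mathcal F_{S_j}$-measurable, because $S_{j-1}+\Delta\le S_j$. Hence $Z_1,\dots,Z_M$ are independent standard normal, and $V_\Delta:=\sum_{j\le M}Z_j^2$ has law $\chi^2_M$.

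Let $X^j$ solve the diffusion equation driven by $B^j$ and started at $\eta^{k_j}_{S_j}\in C$. Put $\widetilde Y_j:=(X^j_\Delta-X^j_0)/\sqrt\Delta$. Since $|X^j_0-x|\le h\le2\Delta^{1/3}$, Lemma 2.2 yields

$$\mathbf E\,\big|\widetilde Y_j^2-\sigma^2(x)Z_j^2\big|\le K\Delta^{1/3}. \tag{4.3}$$

*2. The two samples agree with high probability.* Only finitely many events occur in $[0,T^*]$. Therefore $\ell^*:=\sup_{t\le T^*}\ell(\eta_t)$ is finite, and up to time $T^*$ there are only finitely many pieces of particle paths between consecutive events. By Lemma 2.1(a), these pieces have a common finite $\gamma$-Hölder constant $H^*$. Neither $\ell^*$ nor $H^*$ depends on $\Delta$. Define

$$N_j:=\big\{\text{an event occurs in }(S_j,S_j+\Delta]\big\},\qquad\Omega_\Delta:=\big\{H^*\Delta^\gamma\le\Delta^\lambda\big\}\setminus\bigcup_{j\le M}N_j .$$

On $\Omega_\Delta$, by (4.2), Lemma 3.2 applies at each of the times $S_1,\dots,S_M$. Thus $T_j^C=S_j$ for $j\le M$, and every match is correct. By pathwise uniqueness, particle $k_j$ follows $X^j$ during its step. Hence

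$$Y_j^C=\widetilde Y_j\quad\text{for all }j\le M\quad\text{on }\Omega_\Delta. \tag{4.4}$$

Let $n\in\mathbb N$. Applying (1.1) on each set $\{S_j=s\}$ gives $\mathbf P\big(N_j\cap\{\ell(\eta_{S_j})\le n\}\big)\le(c+\overline\kappa n)\Delta$. Also $\ell(\eta_{S_j})\le\ell^*$ by (4.2). Therefore

$$\mathbf P(\Omega_\Delta^c)\le\mathbf P\big(H^*>\Delta^{\lambda-\gamma}\big)+\mathbf P(\ell^*>n)+(c+\overline\kappa n)\,M\Delta .$$

Here $\lambda<\gamma$ and $M\Delta\le2\Delta^{1/3}$. Letting first $\Delta\to0$ and then $n\to\infty$ shows that $\mathbf P(\Omega_\Delta)\to1$.

*3. Conclusion.* Average (4.3) over $j\le M$ and use (4.4) to obtain the bound on the expectation. By Markov's inequality, the remainder in (4.1) exceeds $v\Delta^{1/3}$ in absolute value with probability at most $\mathbf P(\Omega_\Delta^c)+K/v$, for every $v>0$. This proves (4.1). □

**Theorem 4.6**
*Let Assumptions 1.1–1.3 hold, let $0<\lambda<\frac12$, and take $M_\Delta=\Delta^{-2/3}$. For every initial law and every $x\in[0,1]$,*

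$$\big|\hat\sigma^2_\Delta(x)-\sigma^2(x)\big|=\mathcal O_{\mathbf P}(\Delta^{1/3}),\quad\text{as }\Delta\to0.$$

**Proof**
The variable $V_\Delta/M$ has mean $1$ and variance $2/M\le4\Delta^{2/3}$. Apply Chebyshev's inequality and (4.1). □

### 4.4 Asymptotic Normality of the Estimator

**Theorem 4.7**
*Let Assumptions 1.1–1.3 hold, let $0<\lambda<\frac12$, and suppose that $M_\Delta\to\infty$ and $M_\Delta\Delta^{2/3}\to0$. For every initial law and every $x\in[0,1]$,*

$$\sqrt{\frac{M_\Delta}2}\left(\frac{\hat\sigma^2_\Delta(x)}{\sigma^2(x)}-1\right)\xrightarrow{\ \Delta\to0\ }\mathcal N(0,1)\quad\text{in distribution.}$$

*In particular, this holds for $M_\Delta=2\Delta^{-2/3+2\varepsilon}$ with any $0<\varepsilon<\frac13$. The normalising factor is then $\sqrt{\Delta^{-2/3}}\cdot\Delta^\varepsilon$.*

**Proof**
Assumption 4.1 holds for small $\Delta$. By (4.1), the left-hand side equals

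$$\sqrt{\frac{M_\Delta}{M}}\cdot\frac{V_\Delta-M}{\sqrt{2M}}+\mathcal O_{\mathbf P}\big(\sqrt{M_\Delta}\,\Delta^{1/3}\big).$$

The first term converges to $\mathcal N(0,1)$ by the classical central limit theorem and $M_\Delta/M\to1$. The second tends to zero in probability. Slutsky's lemma gives the claim. □

**Remark 4.8**

1. The standing Assumptions 1.1, 1.3, 1.4 and 1.7 of [1], together with Assumption 2.1 there, imply our Assumptions 1.1–1.3. Both sample sizes in [1, Assumption 4.6] satisfy our Assumption 4.1. Taking the normalised invariant measure as initial law, Proposition 4.4 and Theorems 4.6 and 4.7 therefore contain Theorems 4.10, 4.11 and 4.13 of [1], respectively.

2. We have not used the heat kernel estimate, the absolute continuity of the offspring and immigration laws, the bound on the offspring number, or the exponential tail of the population size [1, Assumptions 1.13, 1.14, 1.18, 1.19]. Positive recurrence and the restriction $\lambda>\frac5{12}$ are not needed either. Offspring may be born at their parent's position.

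3. As in [1], the conclusions hold in probability and in distribution. We do not prove risk bounds of the kind studied in [7]. The auxiliary stationary estimates [1, Theorems 2.11 and 3.4] are bypassed and not reproved. ◊
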